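\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Early Stopping Regularizes Two-Layer Gated Networks\\ under Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear models, stopping gradient descent early acts like a ridge penalty. It is much less clear whether early stopping can replace a penalty when both layers of a nonlinear network are trained. We prove that it can for sufficiently wide two-layer gated ReLU (ReGLU) networks. The algorithm is plain gradient descent from a Gaussian initialization, with no penalty, projection or injected noise, and with any schedule of small steps. For every bounded data distribution in dimension $d$, the early stopped network competes with every function of Barron norm $B$, up to an error of order $(1+B)\sqrt d\,n^{-1/4}\log n$ from $n$ samples. The stopping time depends only on $n$ and $d$. Gradient descent on any fixed feature map needs exponentially many samples for the same class. For units with scalar gains, the error improves to $n^{-1/2}$ and, for Barron regression functions, to the minimax rate, up to logarithms. The proof rests on a new inequality that bounds a sum of non-commuting symmetric matrices by the growth of their ordered product.
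\end{abstract}

\section{Introduction}

Neural networks are routinely regularized by ending their training early, but most of the theory for this practice concerns models that are linear in their parameters. For least squares with a fixed feature map, Sonthalia, Lok and Rebrova~\cite{SLR} compute the gradient descent trajectory for any learning rate schedule. They identify each iterate with a generalized ridge estimator, and propose stopping once the sum of the step sizes reaches a given budget. They name the joint training of both layers of a network as an open problem. Three questions arise in that setting: (a) \emph{Which penalty does early stopping imitate?} (b) \emph{When should training end?} (c) \emph{Is the result better than what a fixed feature map can achieve?}

The benchmark is explicit regularization. For two-layer ReLU networks, weight decay penalizes the \emph{Barron norm} of the function that the network computes. A global minimizer of the penalized loss learns every function of moderate Barron norm from polynomially many samples, whatever the input distribution~\cite{Barron,Bach}. No kernel method does so. This guarantee does not say what gradient descent finds, since the training loss is non-convex and, without the penalty, nothing visibly limits the norm.

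In this paper, we obtain such a guarantee for unpenalized gradient descent on the gated network
\[
    f(x)=\sum_{j=1}^m a_j\,\ip{v_j}{x}\,\max\{\ip{w_j}{x},0\}.
\]
This is the ReGLU layer, one of the gated feed-forward blocks proposed for transformers in~\cite{Shazeer}. All of its parameters are trained with the same step sizes. Our results are as follows.
\begin{enumerate}
    \item \textbf{Control of the trajectory.}
    Up to a total step size $T$, the accumulated gradient along \emph{every} normalized hidden unit, whether or not the network contains it, is $O(\sqrt d\log T)$ (Proposition~\ref{prop:traj}). This holds for all datasets at once and allows adaptive step sizes. It follows from an inequality for matrix products (Lemma~\ref{lem:product}).

    \item \textbf{Early stopping as Barron norm regularization.}
    Each least squares iterate satisfies an inequality of the kind that characterizes a global minimizer of the penalized loss (Theorem~\ref{thm:last}). An averaged version holds for convex Lipschitz losses and arbitrary mini-batches (Theorem~\ref{thm:average}).

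    \item \textbf{A stopping time with a distribution-free guarantee.}
    We give a budget that depends only on $n$ and $d$, at which the network competes with every function of finite Barron norm (Theorem~\ref{thm:risk}). We assume only that the data are i.i.d.\ and bounded. This gives an exponential separation from every fixed feature map (Corollary~\ref{cor:parity}).

    \item \textbf{Optimal rates for scalar gains.}
    When $\ip{v_j}{x}$ is replaced by a trainable scalar, early stopping matches the guarantees of weight decay up to a factor $d\log^2 n$, and attains the minimax rate up to logarithms (Theorems~\ref{thm:risk} and~\ref{thm:minimax}).
\end{enumerate}

The results have two main limitations. First, the width is exponential in a polynomial of the problem parameters. Polynomial width cannot be expected at this level of generality (Remark~\ref{rem:width}). Second, we use the gated form of the units. At our initialization the gates $w_j$ hardly move, and the network adapts through the growth and rotation of the pairs $(a_j,v_j)$. We make no claim about ungated networks.

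\subsection{Related works}

\paragraph{Early stopping for convex problems.}
Early stopping for kernel regression is analyzed in~\cite{Yao,Raskutti}. Risk comparisons with ridge regression appear in~\cite{Ali,Wu}, and general schedules in~\cite{SLR}. Va\v{s}kevi\v{c}ius et al.~\cite{VKR} and Paik et al.~\cite{Paik} derive risk bounds for gradient and mirror descent from inequalities that compare an iterate with an arbitrary reference point. Theorems~\ref{thm:average} and~\ref{thm:last} are inequalities of this type for a non-convex model.

\paragraph{Two-layer networks.}
Early stopped networks are consistent in the regime where they stay close to their linearization~\cite{JLT}, but they then behave as kernel methods. Rates over Barron classes are known for global minimizers of penalized or constrained losses~\cite{Bach,PN,YZ}. In the mean-field regime, Chizat and Bach~\cite{CB} show that gradient flow reaches a global minimum provided that it converges, without a rate; see~\cite{PPP} for a recent extension. Wei et al.~\cite{Wei} obtain polynomial time at infinite width by using weight decay and continually resampling units. Boursier and Flammarion~\cite{BF} give a three-point dataset on which an ungated ReLU network of any width, started from a suitable small initialization, converges to a spurious stationary point. We know of no earlier polynomial sample bound for unpenalized, noiseless gradient descent on a standard two-layer architecture that covers the Barron class under all bounded distributions.

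\paragraph{Multiplicative updates.}
Writing a weight as a product of two scalars turns gradient descent into approximate mirror descent~\cite{AW,Woodworth}. The works closest to ours use this mechanism in networks. Chizat~\cite{Chizat} proves global rates for penalized problems over measures when the positions of the units move slowly. Telgarsky~\cite{Telgarsky} proves margin guarantees when the units rotate little. Our scalar gain case rests on the same mechanism. When $v_j$ is a vector, the updates do not commute and the equivalence with mirror descent is lost~\cite{LWLA}. Lemma~\ref{lem:product} takes its place.

\paragraph{Other related works.}
Gated linear units were introduced in~\cite{Dauphin}, and networks with fixed random gates are studied in~\cite{Fiat}. Lemma~\ref{lem:product} draws on two earlier ideas. One is to study a matrix product at a complex parameter, as in the multivariate Golden--Thompson inequality of~\cite{SBT}. The other is to average an exponential potential over learning rates, as in~\cite{KvE}. Here the random lengths of the gates supply that average, and only real values of the parameter are available.

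\subsection{Setup and preliminaries}

Let $d\ge2$ and $\mathcal X=\{x\in\R^d:\|x\|\le1,\ x_d=1/\sqrt2\}$. Bounded inputs can be put in this form by rescaling them and appending a constant, which provides the biases. Responses lie in $[-1,1]$. Write $\sigma(z)=\max\{z,0\}$, and fix a measurable map $\psi:\mathcal X\to\R^q$ with $q\le d$ and $\|\psi(x)\|\le1$. We consider networks
\begin{equation}\label{eq:net}
    f(x)=\sum_{j=1}^m a_j\ip{v_j}{\psi(x)}\,\sigma(\ip{w_j}{x}),\qquad \theta_j:=(a_j,v_j)\in\R^{1+q}.
\end{equation}
The choice $\psi(x)=x$ gives ReGLU. The choice $\psi\equiv1$ gives a ReLU network with a \emph{scalar gain} $v_j$ on each unit. Define
\[
    \|g\|_\psi:=\inf\Big\{\|\nu\|_{\mathrm{TV}}: g(x)=\int\ip{v}{\psi(x)}\sigma(\ip ux)\dd\nu(u,v)\text{ for all }x\in\mathcal X\Big\},
\]
where $\nu$ ranges over signed measures on pairs of unit vectors. For $\psi\equiv1$ this is the Barron norm $\|g\|_\B$, also called the variation or $\mathcal F_1$ norm~\cite{Bach}. For ReGLU, taking $v$ to be the last basis vector shows that $\|g\|_\psi\le\sqrt2\|g\|_\B$. So our bounds cover all Barron functions in both cases. Throughout, $g$ denotes a function with $\|g\|_\psi<\infty$.

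The units are initialized independently, with independent
\[
    w_{j,0}\sim\mathcal N(0,I_d),\qquad \theta_{j,0}\sim\mathcal N(0,\alpha^2I_{1+q}),\qquad \alpha^2=\frac1{md(1+q)}.
\]
Let $L_k(f)$ be the average of a loss $\ell(f(x),y)$ over the batch used at step $k$. We take a gradient step of size $\eta_k$ on $L_k$ in all the parameters, with the convention $\sigma'(0)=0$. Let $f_k$ be the network after $k$ steps, and let $t_k=\sum_{i\le k}\eta_i$.

\begin{assumption}\label{as:loss}
One of the following holds.
\begin{itemize}
\item[(i)] \emph{Full batch least squares:} $L_k(f)=\hat L(f):=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2$ for all $k$.
\item[(ii)] \emph{Arbitrary batches:} $\ell(\cdot,y)$ is non-negative, convex and $2$-Lipschitz, and $\ell(0,y)\le1$. Any subgradient $\ell'$ may be used.
\end{itemize}
\end{assumption}

Given a budget $T\ge2\sqrt d$, we set
\begin{equation}\label{eq:params}
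    K=300\sqrt d\,\log T,\qquad
    \Gamma=\begin{cases}3K&\text{if }q=1,\\ 2T&\text{if }q>1,\end{cases}\qquad S=17\Gamma .
\end{equation}
In both cases $\Gamma^2\ge\max\{9d,\,18\log T\}$.

\begin{assumption}\label{as:width}
The step sizes satisfy $0<\eta_k\le 1/(20S^2T)$. The width satisfies $m\ge\exp(C_1d\,\Gamma^2)$, where $C_1$ is a sufficiently large absolute constant.
\end{assumption}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change between occurrences.

\section{Trajectories of the hidden units}\label{sec:traj}

We first put the updates in matrix form. Let $\rho_k$ be the signed measure that gives each input $x$ in the $k$th batch the mass $-\ell'(f_{k-1}(x),y)$ divided by the batch size. Define
\[
    h_k(w)=\int\psi(x)\,\sigma(\ip wx)\dd\rho_k(x)\in\R^q,\qquad
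    H_k(w)=\begin{bmatrix}0&h_k(w)^T\\ h_k(w)&0\end{bmatrix}.
\]
Gradient descent then reads
\begin{align}
    \theta_{j,k}&=\big(I+\eta_kH_k(w_{j,k-1})\big)\theta_{j,k-1},\label{eq:theta}\\
    w_{j,k}&=w_{j,k-1}+\eta_k\,a_{j,k-1}\int\ip{v_{j,k-1}}{\psi(x)}\,\sigma'(\ip{w_{j,k-1}}x)\,x\dd\rho_k(x).\nonumber
\end{align}
Note that $\|H_k(w)\|=\|h_k(w)\|$ and that $H_k(sw)=sH_k(w)$ for $s\ge0$. Whenever $\|\rho_k\|_{\mathrm{TV}}\le2$, we also have
\begin{equation}\label{eq:lip}
    \|H_k(w)\|\le2\|w\|,\quad \|H_k(w)-H_k(w')\|\le2\|w-w'\|,\quad \|w_{j,k}-w_{j,k-1}\|\le\eta_k\|\theta_{j,k-1}\|^2 .
\end{equation}
In the linear theory of~\cite{SLR}, each eigendirection evolves through a product of scalars. The corresponding object here is a product of matrices.

\begin{definition}
For $0\le i\le k$ and $w\in\R^d$, let
\[
    \Phi_{i,k}(w)=(I+\eta_kH_k(w))\cdots(I+\eta_{i+1}H_{i+1}(w)),
\]
with $\Phi_{k,k}=I$, and write $\Phi_k=\Phi_{0,k}$. The \emph{mass} of the network is $M_k=1+\sum_j\|\theta_{j,k}\|^2$.
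\end{definition}

\begin{proposition}[Trajectory]\label{prop:traj}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:width} hold. There is an event $\mathcal E$ of probability at least $1-e^{-\Gamma^2}$, determined by the initialization alone, on which the following hold for all data, all step sizes, and all $k$ with $t_k\le T$.
\begin{enumerate}
\item[(a)] For every $j$, we have $\|w_{j,k}-w_{j,0}\|\le m^{-0.95}$, $\|\theta_{j,k}\|\le m^{-0.48}$, and
\[
    \|\theta_{j,k}-\Phi_k(w_{j,0})\theta_{j,0}\|\le m^{-0.9}\|\theta_{j,0}\|.
\]
\item[(b)] We have $M_0\le4$, $M_k\le20T$, and
\[
    \sum_{j:\,\|w_{j,k}\|>S}\|w_{j,k}\|^3\|\theta_{j,k}\|^2\le\frac1T,\qquad
    \sum_j\|w_{j,k}\|^2\|\theta_{j,k}\|^2\le S^2M_k .
\]
\item[(c)] For every unit vector $u\in\R^d$, we have $\big\|\sum_{i\le k}\eta_ih_i(u)\big\|\le K$.
\item[(d)] We have $\|\rho_{k+1}\|_{\mathrm{TV}}\le2$. For least squares and $k\ge1$, also $\hat L(f_k)\le\hat L(f_{k-1})+\eta_k/T^2$.
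\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:traj}. The central statement is (c), where the triangle inequality would only give $2T$.

\begin{remark}[Why is the accumulated gradient small?]
Take $q=1$ and a unit with a fixed gate $w$. Then $a\pm v$ is multiplied by approximately $\exp(\pm\sum_i\eta_ih_i(w))$. A large accumulated gradient would therefore make the mass exponentially large, whereas convexity of the loss lets the mass grow only linearly in $T$.

This reasoning fails for $q>1$. A product $e^{A_3}e^{A_2}e^{A_1}$ with symmetric $A_i$ can be orthogonal even though $A_1+A_2+A_3\ne0$. Repeating it gives bounded products and unbounded sums. However, a wide network contains gates close to $su$ for many values of $s>0$, and these units follow the same dynamics at different speeds. We show next that such cancellation cannot occur at all speeds at once.
\end{remark}

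\subsection{An inequality for matrix products}

\begin{lemma}[Products control sums]\label{lem:product}
Let $A_1,\dots,A_k$ be real symmetric matrices with $\sum_i\|A_i\|\le\tau$ and $\sum_i\|A_i\|^2\le1$. Let $N(s)=(I+sA_k)\cdots(I+sA_1)$. If $R\ge\log\tau\ge1$ and
\[
    \int_{-\infty}^\infty\|N(s)\|\,e^{-s^2}\dd s\le e^R,
\]
then $\big\|\sum_iA_i\big\|\le65\sqrt{R\log\tau}$.
\end{lemma}

\begin{proof}
Fix a real unit vector $\xi$. Consider the polynomials $P(z)=\xi^TN(z)\xi$ and $Q(z)=\int_0^zP$ of a complex variable. We have $P(0)=1$ and $P'(0)=\xi^T(\sum_iA_i)\xi$, so it suffices to bound $|P'(0)|$.

\emph{Bounds on the axes.} For real $y$, symmetry gives $\|I+\mathrm iyA_i\|=(1+y^2\|A_i\|^2)^{1/2}$. Hence
\begin{equation}\label{eq:imag}
    |P(\mathrm iy)|\le e^{y^2/2},
\end{equation}
and $|Q(\mathrm iy)|\le|y|e^{y^2/2}\le e^{y^2}$. For real $s$, the hypothesis gives $|Q(s)|\le e^{R+s^2}$. For every $z$ we have $|P(z)|\le e^{\tau|z|}$, and so $|Q(z)|\le e^{\tau|z|}$. Thus, on both axes,
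\[
    \log|Q(z)|\le R+\min\{|z|^2,\tau|z|\}.
\]

\emph{A bound on a disk.} The map $\zeta=z^2$ sends each quadrant conformally onto a half-plane. There, $\log|Q|$ is a subharmonic function of $\zeta$ that grows at most logarithmically. By the Phragm\'en--Lindel\"of principle it is at most the Poisson integral of its boundary majorant:
\[
    \log|Q(z)|\le R+\frac1\pi\int_{-\infty}^\infty\frac{|\operatorname{Im}\zeta|}{|t-\zeta|^2}\min\{|t|,\tau|t|^{1/2}\}\dd t .
\]
Put $r=\sqrt{R/\log\tau}\ge1$ and let $|z|\le2r$. The range $|t|\le8r^2$ contributes at most $8r^2\le8R$, because the Poisson kernel has integral one. Outside this range we have $|t-\zeta|\ge|t|/2$, so the remaining contribution is at most
\[
    \frac{32r^2}\pi\int_1^\infty\min\{t^{-1},\tau t^{-3/2}\}\dd t=\frac{32r^2}\pi(2\log\tau+2)\le41R .
\]
Therefore $|Q|\le e^{50R}$ for $|z|\le2r$. Cauchy's estimate gives $|P|\le e^{50R}$ for $|z|\le r$.

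\emph{The derivative at zero.} Let $F(z)=P(z)e^{z^2/2}$. Then $|F|\le e^{51R}$ for $|z|\le r$, and $|F|\le1$ on the imaginary axis by~\eqref{eq:imag}. In the right half of this disk, the circular arc has harmonic measure $\frac4\pi\arctan(x/r)$ from the point $x\in(0,r)$. The maximum principle now yields
\[
    \log|F(x)|\le51R\cdot\frac4\pi\arctan\frac xr .
\]
Since $F(0)=1$ and $F'(0)=P'(0)$ is real, dividing by $x$ and letting $x\downarrow0$ gives $P'(0)\le204R/(\pi r)\le65\sqrt{R\log\tau}$. The left half of the disk gives the same bound for $-P'(0)$.
\end{proof}

\section{Early stopping and Barron norm regularization}

We now turn the bound on the accumulated gradient into a comparison with every function $g$. The link between the two is an identity for the mass. Let $D_k=\sum_j\|H_k(w_{j,k-1})\theta_{j,k-1}\|^2$. Since $\theta^TH_k(w)\theta=2a\ip v{h_k(w)}$, squaring~\eqref{eq:theta} and summing over the units gives
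\[
    M_k=M_{k-1}+4\eta_k\int f_{k-1}\dd\rho_k+\eta_k^2D_k .
\]
Convexity of the loss gives $L_k(f_{k-1})-L_k(g)\le\int(g-f_{k-1})\dd\rho_k$. Suppose that parts (b) and (d) of Proposition~\ref{prop:traj} hold at index $k-1$. Then $D_k\le4S^2M_{k-1}$, and the step size condition yields
\begin{equation}\label{eq:mass}
    M_k\le\Big(1+\frac{\eta_k}T\Big)M_{k-1}+4\eta_k\int g\dd\rho_k-4\eta_k\big(L_k(f_{k-1})-L_k(g)\big).
\end{equation}
The mass also controls the norm of the network. By (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norm}
    \|f_k\|_\psi\le\frac12\sum_j\|w_{j,k}\|\,\|\theta_{j,k}\|^2\le\frac12SM_k .
\end{equation}

\begin{theorem}[Regularization along the path]\label{thm:average}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:width} hold, and let $\omega_i=\prod_{l\le i}(1+2\eta_l/T)^{-1}$. On $\mathcal E$, for every $g$ and every $k$ with $t_k\le T$,
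\[
    \sum_{i=1}^k\omega_i\eta_i\left[L_i(f_{i-1})+\frac{\|f_{i-1}\|_\psi}{2ST}-L_i(g)\right]+\frac{\omega_k\|f_k\|_\psi}{2S}\le1+K\|g\|_\psi .
\]
The weights that appear here lie in $[e^{-2},1]$.
\end{theorem}

\begin{proof}
Multiply~\eqref{eq:mass} at step $i$ by $\omega_i/4$. Using $\omega_i(1+\eta_i/T)=\omega_{i-1}-\omega_i\eta_i/T$ and summing over $i$, we obtain
\[
    \sum_{i=1}^k\omega_i\eta_i\left[L_i(f_{i-1})+\frac{M_{i-1}}{4T}-L_i(g)\right]+\frac{\omega_kM_k}4\le\frac{M_0}4+\sum_{i=1}^k\omega_i\eta_i\int g\dd\rho_i .
\]
If $\nu$ represents $g$, then Proposition~\ref{prop:traj}(c) shows that for every $l\le k$,
\[
    \sum_{i=1}^l\eta_i\int g\dd\rho_i=\int\Big\langle v,\sum_{i=1}^l\eta_ih_i(u)\Big\rangle\dd\nu(u,v)\le K\|\nu\|_{\mathrm{TV}} .
\]
The weights are positive, non-increasing and at most one, so summation by parts gives the same bound for the weighted sum. Take the infimum over $\nu$, and use $M_0\le4$ and~\eqref{eq:norm}.
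\end{proof}

For full batch least squares, the inequality holds at each iterate, with no averaging.

\begin{theorem}[Early stopping $\implies$ Barron norm regularization]\label{thm:last}
Suppose that Assumptions~\ref{as:loss}(i) and~\ref{as:width} hold. On $\mathcal E$, for every dataset, every $g$, and every $k\ge1$ with $t_k\le T$,
\begin{equation}\label{eq:basic}
    \hat L(f_k)+\frac{\|f_k\|_\psi}{15\,S\,t_k}\le\hat L(g)+\frac{9\,(1+K\|g\|_\psi)}{t_k}.
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:traj}(d) gives $\hat L(f_{i-1})\ge\hat L(f_k)-1/T$ for all $i\le k$. Let $\Omega=\sum_{i\le k}\omega_i\eta_i$, which lies in $[e^{-2}t_k,t_k]$. Theorem~\ref{thm:average} implies that
\[
    \Omega\Big(\hat L(f_k)-\hat L(g)-\frac1T\Big)+\frac{\|f_k\|_\psi}{2e^2S}\le1+K\|g\|_\psi .
\]
Divide by $\Omega$, and use $2e^2\le15$ and $e^2+1\le9$.
\end{proof}

\begin{remark}[Comparison with weight decay]
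A global minimizer $\hat f$ of the penalized loss is characterized by the inequalities $\hat L(\hat f)+\lambda\|\hat f\|_\psi\le\hat L(g)+\lambda\|g\|_\psi$. Inequality~\eqref{eq:basic} has this form with $\lambda=1/(15St_k)$, up to a term $9/t_k$ and a factor $135KS$ on the norm of $g$. For scalar gains this factor is $O(d\log^2T)$. As in the linear case, the implicit penalty is inversely proportional to the sum of the step sizes.
\end{remark}

\begin{remark}[Adaptive schedules]
The event $\mathcal E$ involves neither the data nor the step sizes. Within the limits of Assumption~\ref{as:width}, each step size may therefore depend on the past iterates, gradients and residuals. Under Assumption~\ref{as:loss}(ii), so may the batches.
\end{remark}

\section{When should we stop?}

In this section the samples are drawn i.i.d.\ from an arbitrary distribution on $\mathcal X\times[-1,1]$. Let $\Risk(f)=\frac12\E(y-f(x))^2$, and let $\bar f$ denote $f$ clipped to $[-1,1]$. We stop when the implicit penalty in~\eqref{eq:basic} has fallen to the level needed to cover the generalization gap.

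\subsection{Early stopped risk}

\begin{theorem}[Distribution-free early stopping]\label{thm:risk}
Let $n\ge Cd^2\log^2d$, and define $T$ by $270\,ST=\sqrt n$, with $S$ as in~\eqref{eq:params}. Suppose that Assumptions~\ref{as:loss}(i) and~\ref{as:width} hold. With probability at least $1-3/n$, every iterate with $T/2\le t_k\le T$ satisfies
\[
    \Risk(\bar f_k)\le\inf_g\Big\{\Risk(g)+C\varepsilon_n(1+\|g\|_\psi)\Big\},\qquad
    \varepsilon_n=\begin{cases}\sqrt d\,n^{-1/4}\log n&\text{if }q>1,\\[2pt] d\,n^{-1/2}\log^2n&\text{if }q=1.\end{cases}
\]
With the largest permitted constant step size, the budget is used up within $n$ iterations.
\end{theorem}

\begin{proof}
The condition on $n$ ensures that $T\ge2\sqrt d$. From~\eqref{eq:params} we have $e^{-\Gamma^2}\le1/n$ and $n^{-1/2}\log n\le K/T\le C\varepsilon_n$. The number of iterations is at most $20S^2T^2\le n$.

We first bound the Rademacher complexity of the unit ball of $\|\cdot\|_\psi$. By convexity, it equals that of the products $\phi_1\phi_2$, where $\phi_1=\ip v{\psi(\cdot)}$ and $\phi_2=\sigma(\ip u\cdot)$ for unit vectors $u,v$. Each factor is bounded by one and ranges over a class of complexity at most $1/\sqrt n$. We have $\phi_1\phi_2=\frac14(\phi_1+\phi_2)^2-\frac14(\phi_1-\phi_2)^2$, and $z^2/4$ is $1$-Lipschitz on $[-2,2]$. By the contraction principle, the products have complexity at most $4/\sqrt n$.

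The clipped loss is $2$-Lipschitz and takes values in $[0,2]$. Clipping does not increase $\hat L$. Symmetrization and the bounded differences inequality therefore show that, with probability at least $1-\delta$, every $f$ with $\|f\|_\psi\le b$ satisfies
\[
    \Risk(\bar f)\le\hat L(f)+16b/\sqrt n+\sqrt{2\log(1/\delta)/n}.
\]
Take a union bound over the integers $b\ge1$ with $\delta=2^{-b}/n$. With probability at least $1-1/n$,
\[
    \Risk(\bar f)\le\hat L(f)+\frac{18(1+\|f\|_\psi)}{\sqrt n}+\sqrt{\frac{2\log n}n}\qquad\text{for all }f.
\]
Our choice of $T$ gives $18/\sqrt n=1/(15ST)$. On $\mathcal E$, Theorem~\ref{thm:last} then yields
\[
    \Risk(\bar f_k)\le\hat L(g)+C\varepsilon_n(1+\|g\|_\psi)\qquad\text{for all }g.
\]

It remains to replace $\hat L(g)$ by $\Risk(g)$ for one fixed $g$. Let $B=\|g\|_\psi$. Since $\Risk(\bar f_k)\le2$, we may assume that $\Risk(g)\le2$ and $B\le\sqrt n$. The variable $\frac12(y-g(x))^2$ is then at most $(1+B)^2/2$ and has variance at most $(1+B)^2$. Bernstein's inequality gives $\hat L(g)\le\Risk(g)+C(1+B)n^{-1/2}\log n$ with probability at least $1-1/n$. Applying this to a deterministic $g$ that comes within $\varepsilon_n$ of the infimum completes the proof.
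\end{proof}

\begin{remark}[Consistency]
The budget does not use the noise level or the norm of the target, and no data are held out. Finite ReLU networks are dense in $L^2$ of any distribution on $\mathcal X$. So for both ReGLU and scalar gains, $\Risk(\bar f_k)$ converges in probability to the Bayes risk for every distribution.
\end{remark}

If the regression function has finite Barron norm, a larger budget gives a faster rate.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\psi\equiv1$, and suppose that $f_*(x)=\E[y\mid x]$ has finite Barron norm. Let $\lambda_n=C_d\,n^{-\frac{d+2}{2d+1}}\log n$ with $C_d$ sufficiently large, and define $T$ by $15ST=1/\lambda_n$. Suppose that $n$ is sufficiently large in terms of $d$, and that Assumptions~\ref{as:loss}(i) and~\ref{as:width} hold. With probability at least $1-2/n$, every iterate with $T/2\le t_k\le T$ satisfies
\[
    \Risk(\bar f_k)-\Risk(f_*)\le C_d\,(1+\|f_*\|_\B)\,n^{-\frac{d+2}{2d+1}}\log^3n .
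\]
\end{theorem}

The proof uses a localized form of the preceding argument and appears in Appendix~\ref{app:minimax}. The inputs have $D=d-1$ free coordinates, so the exponent is $(D+3)/(2D+3)$. This is the minimax exponent for Barron balls, established for Gaussian noise in~\cite{PN,YZ}, where it is attained by global minimizers with explicit regularization. For fixed $d$, Theorem~\ref{thm:minimax} requires only width $n^{O(\log n)}$.

The same analysis covers stochastic gradient descent.

\begin{corollary}[One pass SGD]
Define $T$ by $20S^2T^2=n$ and suppose that $T\ge2\sqrt d$. Under Assumptions~\ref{as:loss}(ii) and~\ref{as:width}, take $n$ steps of size $T/n$, each on one fresh sample. Let $\tilde f=\sum_{i\le n}\omega_if_{i-1}/\sum_{i\le n}\omega_i$. For every initialization in $\mathcal E$ and every $g$,
\[
    \E\,\ell(\tilde f(x),y)\le\E\,\ell(g(x),y)+C\varepsilon_n(1+\|g\|_\psi).
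\]
\end{corollary}

\begin{proof}
The $i$th sample is independent of $f_{i-1}$. Drop the norm terms on the left of Theorem~\ref{thm:average}, take expectations, divide by $\sum_i\omega_i\eta_i\ge e^{-2}T$, and apply Jensen's inequality.
\end{proof}

\subsection{Is it beneficial to train both layers?}

Consider gradient descent from zero on a fixed feature map $\Psi$, as in~\cite{SLR}. For every schedule, ridge parameter and stopping time, its predictor lies in the span of the $n$ functions $\ip{\Psi(x_i)}{\Psi(\cdot)}$. We call any method with this property a \emph{fixed feature method}. The lower bound below is the standard dimension argument; see, for example,~\cite{KMS}.

\begin{corollary}[Exponential separation]\label{cor:parity}
Let $D=d-1$, let $z$ be uniform on $\{\pm1\}^D$, and put $x=(z/\sqrt{2D},1/\sqrt2)$. Let $y=\chi_J(z):=\prod_{i\in J}z_i$ for an unknown set $J$. In the setting of Theorem~\ref{thm:risk}, for every $J$, the ReGLU network satisfies
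\[
    \Risk(\bar f_k)\le Cd^{5/2}n^{-1/4}\log n
\]
with probability at least $1-3/n$. Every fixed feature method has expected risk at least $\frac12(1-n2^{-D})$ for some $J$.
\end{corollary}

\begin{proof}
The parity is a piecewise linear function of $s=\sum_{i\in J}z_i$ with slopes $\pm1$. So it equals $\pm1$ plus at most $D$ terms $c\,\sigma(s-b)$ with $|c|\le2$ and $|b|\le D$. Each $s-b$ equals $\ip wx$ for some $\|w\|\le2D$, and $1=\sqrt2\sigma(x_d)$. Thus $\|\chi_J\|_\B\le4d^2$, and Theorem~\ref{thm:risk} gives the upper bound.

The $2^D$ parities form an orthonormal basis. Given the inputs, the squared norms of their projections onto a space of dimension at most $n$ sum to at most $n$. Averaging over $J$ gives the lower bound.
\end{proof}

\begin{remark}[The role of the width]\label{rem:width}
If each label in Corollary~\ref{cor:parity} is flipped independently with a fixed probability below $1/2$, Theorem~\ref{thm:risk} still gives an accurate predictor from polynomially many samples and iterations. The same guarantee at polynomial width would learn noisy parities with polynomially many arithmetic operations, which is widely believed to be impossible. Our results concern the number of samples and iterations. They do not provide an efficient algorithm.
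\end{remark}

\section{Future work and conclusions}

We showed that early stopping regularizes a wide two-layer gated network in a Barron-type norm, at a strength set by the sum of the step sizes. This gives an explicit stopping time at which unpenalized gradient descent learns every Barron function from polynomially many samples, under every bounded distribution.

We do not know whether the exponent $1/4$ is optimal for ReGLU. The gap to the scalar case has a single source. When the updates do not commute, we cannot exclude that gates of length of order $T$ carry much of the mass, and this forces the larger value of $S$ in~\eqref{eq:params}.

Our proof also uses the homogeneity of the ReLU to obtain copies of one dynamical system at many speeds. Smooth gates, such as those of SwiGLU, would require a version of Lemma~\ref{lem:product} that tolerates approximate copies. Finally, it would be valuable to treat parameterizations in which the gates themselves move substantially, since on structured data this might allow much narrower networks.

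\appendix

\section{Deferred proofs}

\subsection{The initialization}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and define
\[
    G(s)=\exp(\Gamma s+s^2/1000).
\]
Partition $\R^d$ into a grid of cubes of diameter $\delta=e^{-8\Gamma^2}$. Let $\mathcal Q$ be the set of cubes that meet the ball of radius $2\Gamma$. These cubes lie in the ball of radius $3\Gamma$. We define $\mathcal E$ to be the event that the following four conditions hold:
\begin{align}
    &\|w_{j,0}\|\le3\sqrt{\log m}\quad\text{and}\quad\|\theta_{j,0}\|\le3\alpha\sqrt{\log m}\quad\text{for all }j,\tag{E1}\\
    &\sum_j(1+\|w_{j,0}\|^2)\|\theta_{j,0}\|^2\le3,\tag{E2}\\
    &\sum_{j:\,\|w_{j,0}\|>16\Gamma}32\,\|w_{j,0}\|^3\,G(\|w_{j,0}\|)^2\,\|\theta_{j,0}\|^2\le1/T,\tag{E3}\\
    &\sum_{j:\,w_{j,0}\in Q}\theta_{j,0}\theta_{j,0}^T\succeq\tfrac12m\alpha^2\gamma(Q)\,I\quad\text{for all }Q\in\mathcal Q.\tag{E4}
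\end{align}

\begin{lemma}\label{lem:init}
Under Assumption~\ref{as:width}, the event $\mathcal E$ has probability at least $1-e^{-\Gamma^2}$.
\end{lemma}

\begin{proof}
Since $\log m\ge d+1$, Gaussian concentration and a union bound show that (E1) fails with probability at most $2/m$. The sum in (E2) has mean $(d+1)/d\le3/2$ and variance at most $C/m$, so (E2) fails with probability at most $C/m$.

For $s>16\Gamma\ge64$, we have $32s^3\le e^{s^2/16}$ and $2\Gamma s\le s^2/8$. Hence
\[
    32s^3G(s)^2\le e^{7s^2/32}\le e^{s^2/4-8\Gamma^2}.
\]
Also, $\sum_j\E\|\theta_{j,0}\|^2\le1$ and $\int e^{\|w\|^2/4}\dd\gamma=2^{d/2}$. So the sum in (E3) has mean at most $e^{-7\Gamma^2}$. By Markov's inequality, (E3) fails with probability at most $Te^{-7\Gamma^2}\le e^{-6\Gamma^2}$.

Each $Q\in\mathcal Q$ satisfies $\gamma(Q)\ge(\delta/\sqrt{2\pi d})^de^{-9\Gamma^2/2}\ge e^{-12d\Gamma^2}$. In particular, $|\mathcal Q|\le e^{12d\Gamma^2}$. After division by $m\alpha^2$, the sum in (E4) has mean $\gamma(Q)I$, and its expected squared Frobenius distance from that mean is at most $Cd^2\gamma(Q)/m$. By Chebyshev's inequality and a union bound, (E4) fails with probability at most $Cd^2e^{24d\Gamma^2}/m$.

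For $C_1$ sufficiently large, the four probabilities sum to at most $e^{-\Gamma^2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:traj}}\label{app:traj}

We work on $\mathcal E$. For $C_1$ sufficiently large, Assumption~\ref{as:width} implies that
\begin{equation}\label{eq:large}
    \max\big\{G(3\sqrt{\log m}),\ 6\sqrt{\log m},\ 4T\big\}\le m^{0.01}.
\end{equation}

We use induction on $k$. At $k=0$, parts (a) and (b) follow from (E1)--(E3), and (c) is trivial. Condition (E2) gives $|f_0|\le\frac12\sum_j\|w_{j,0}\|\|\theta_{j,0}\|^2\le3/4$. For least squares we thus have $\hat L(f_0)\le49/32$ and $\|\rho_1\|_{\mathrm{TV}}\le(2\hat L(f_0))^{1/2}\le2$. Under Assumption~\ref{as:loss}(ii), part (d) holds automatically at every index.

Now let $k\ge1$ with $t_k\le T$, and assume (a)--(d) at all smaller indices. Then~\eqref{eq:lip} and~\eqref{eq:mass} hold for the steps $1,\dots,k$.

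\paragraph{Step 1: growth of the products.}
We claim that
\begin{equation}\label{eq:envelope}
    \|\Phi_{i,l}(w)\|\le G(\|w\|)\qquad\text{for all }0\le i\le l\le k\text{ and }w\in\R^d.
\end{equation}
By~\eqref{eq:lip}, we always have $\|\Phi_{i,l}(w)\|\le e^{2T\|w\|}$. This proves the claim when $q>1$.

If $q=1$, the factors commute, and the symmetric matrix $\Phi_{i,l}(w)$ has eigenvalues $\prod_{i<r\le l}(1\pm\eta_rh_r(w))$. Since $|1+z|\le e^{z+z^2/2}$ for all real $z$,
\[
    \log\|\Phi_{i,l}(w)\|\le\Big|\sum_{i<r\le l}\eta_rh_r(w)\Big|+2\|w\|^2\sum_{r\le k}\eta_r^2 .
\]
For $i<l$, part (c) at the indices $i$ and $l-1$ bounds the first term by $(2K+2\eta_l)\|w\|\le\Gamma\|w\|$. The second term is at most $\|w\|^2/(10S^2)\le\|w\|^2/1000$. This proves~\eqref{eq:envelope}.

\paragraph{Step 2: part (a).}
By~\eqref{eq:lip}, \eqref{eq:large} and the induction hypothesis, $\|w_{j,k}-w_{j,0}\|\le Tm^{-0.96}\le m^{-0.95}$. Unrolling~\eqref{eq:theta} gives
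\[
    \theta_{j,k}-\Phi_k(w_{j,0})\theta_{j,0}=\sum_{i=1}^k\eta_i\,\Phi_{i,k}(w_{j,0})\big(H_i(w_{j,i-1})-H_i(w_{j,0})\big)\theta_{j,i-1}.
\]
By (E1), \eqref{eq:large} and~\eqref{eq:envelope}, every product $\Phi_{i,l}(w_{j,0})$ has norm at most $m^{0.01}$. The induction hypothesis then gives $\|\theta_{j,i-1}\|\le2m^{0.01}\|\theta_{j,0}\|$. So the right-hand side has norm at most $4Tm^{-0.93}\|\theta_{j,0}\|\le m^{-0.9}\|\theta_{j,0}\|$. Consequently, using (E1) and $\alpha\le m^{-1/2}$,
\begin{equation}\label{eq:unit}
    \|\theta_{j,k}\|\le2G(\|w_{j,0}\|)\,\|\theta_{j,0}\|\le m^{-0.48}.
\end{equation}

\paragraph{Step 3: part (b).}
Taking $g=0$ in~\eqref{eq:mass} gives $M_i\le(1+\eta_i/T)M_{i-1}+4\eta_i$ for $i\le k$. Thus $M_k\le e(4+4T)\le20T$.

If $\|w_{j,k}\|>S=17\Gamma$, then (a) shows that $\|w_{j,0}\|>16\Gamma$ and $\|w_{j,k}\|\le2\|w_{j,0}\|$. The bound on the first sum in (b) now follows from~\eqref{eq:unit} and (E3). Splitting the second sum according to whether $\|w_{j,k}\|\le S$ bounds it by $S^2(M_k-1)+1\le S^2M_k$.

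\paragraph{Step 4: part (c).}
We first transfer the bound on the mass to a Gaussian average over all gates. For $w,w'$ in the same cube $Q\in\mathcal Q$, telescoping and~\eqref{eq:envelope} give
\[
    \|\Phi_k(w)-\Phi_k(w')\|\le\sum_{i=1}^k\|\Phi_{i,k}(w)\|\cdot2\eta_i\delta\cdot\|\Phi_{i-1}(w')\|\le2T\delta\,G(3\Gamma)^2\le1 .
\]
Together with (a), this shows that $\|\Phi_k(w)\theta_{j,0}\|\le\|\theta_{j,k}\|+2\|\theta_{j,0}\|$ whenever $w$ and $w_{j,0}$ lie in $Q$. Square this inequality, sum over such $j$, and use (E4) to get
\[
    \tfrac12m\alpha^2\gamma(Q)\sup_{w\in Q}\|\Phi_k(w)\|_F^2\le\sum_{j:\,w_{j,0}\in Q}\big(2\|\theta_{j,k}\|^2+8\|\theta_{j,0}\|^2\big).
\]
Summing over the cubes, and using (b) and $d\le T^2/4$, we find that
\begin{equation}\label{eq:gaussavg}
    \int_{\|w\|\le2\Gamma}\|\Phi_k(w)\|^2\dd\gamma(w)\le2d(1+q)(40T+24)\le T^8 .
\end{equation}

Fix a unit vector $u$. The sphere can be covered by $(3T)^d$ caps of radius $1/T$, so the cap of this radius around $u$ has normalized measure at least $(3T)^{-d}$. Under $\gamma$, the direction of $w$ is uniform and independent of $\|w\|$. The density of $\|w\|$ at $s$ is at least $d^{-d/2}s^{d-1}e^{-s^2/2}$, and hence at least $T^{-2d}e^{-s^2/2}$ for $s\ge1/T$. By~\eqref{eq:gaussavg}, there is therefore a unit vector $u'$ with $\|u'-u\|\le1/T$ and
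\begin{equation}\label{eq:ray}
    \int_{1/T}^{2\Gamma}\|\Phi_k(su')\|^2e^{-s^2/2}\dd s\le T^8(3T)^dT^{2d}\le T^{9d}.
\end{equation}

We apply Lemma~\ref{lem:product} with $A_i=\eta_iH_i(u')$ and $\tau=2T$. By~\eqref{eq:lip}, we have $\sum_i\|A_i\|\le\tau$ and $\sum_i\|A_i\|^2\le1$. Homogeneity gives $N(s)=\Phi_k(su')$ for $s\ge0$. Conjugation by $\operatorname{diag}(1,-I_q)$ changes the sign of every $A_i$, so $\|N(-s)\|=\|N(s)\|$. We bound the integral over $s\ge0$ on three ranges:
\begin{itemize}
\item For $s\le1/T$, we have $\|N(s)\|\le e^{\tau s}\le e^2$.
\item For $1/T\le s\le2\Gamma$, we use $\|N(s)\|\le1+\|N(s)\|^2$ and~\eqref{eq:ray}.
\item For $s\ge2\Gamma$, \eqref{eq:envelope} gives $\|N(s)\|e^{-s^2}\le e^{-s^2/3}$.
\end{itemize}
It follows that
\[
    \int_{-\infty}^\infty\|N(s)\|e^{-s^2}\dd s\le2\big(e^2/T+1+T^{9d}+2\big)\le T^{10d}.
\]
Take $R=10d\log T$. By~\eqref{eq:lip}, passing from $u'$ to $u$ changes the accumulated gradient by at most $2$. Hence
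\[
    \Big\|\sum_{i\le k}\eta_ih_i(u)\Big\|\le2+65\sqrt{10d\,\log T\,\log(2T)}\le300\sqrt d\,\log T=K .
\]

\paragraph{Step 5: part (d).}
Only least squares needs an argument. Write $\eta,D,a_j,v_j,w_j,\theta_j$ for $\eta_k$, $D_k$ and the parameters at index $k-1$. Let $\Delta$ denote the change in step $k$. Then $f_k-f_{k-1}=e_1+e_2+e_3$, where
\begin{align*}
    e_1(x)&=\sum_j\big(\Delta a_j\ip{v_j}{\psi(x)}+a_j\ip{\Delta v_j}{\psi(x)}\big)\sigma(\ip{w_j}x),\\
    e_2(x)&=\sum_j\Delta a_j\ip{\Delta v_j}{\psi(x)}\,\sigma(\ip{w_j}x),\\
    e_3(x)&=\sum_ja_{j,k}\ip{v_{j,k}}{\psi(x)}\big(\sigma(\ip{w_{j,k}}x)-\sigma(\ip{w_j}x)\big).
\end{align*}
The update~\eqref{eq:theta} gives $\int e_1\dd\rho_k=\eta D$. By the Cauchy--Schwarz inequality and (b),
\[
    \|e_1\|_\infty^2\le\Big(\sum_j\|w_j\|\,\|\theta_j\|\,\|\Delta\theta_j\|\Big)^2\le20S^2T\,\eta^2D\le\eta D .
\]
Expanding the square loss, we obtain $\hat L(f_{k-1}+e_1)\le\hat L(f_{k-1})-\eta D/2$. By the induction hypothesis, this is at most $49/32+1/T\le2$.

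For $e_2$ we split the sum at $\|w_j\|=S$ and use (b). For $e_3$ we use (a) and~\eqref{eq:lip}. This gives
\[
    \|e_2\|_\infty\le\frac{\eta^2}2\sum_j\|w_j\|\,\|H_k(w_j)\theta_j\|^2\le\frac{\eta^2}2\Big(SD+\frac4T\Big),\qquad \|e_3\|_\infty\le\frac\eta2m^{-0.92}.
\]
So $\epsilon:=\|e_2+e_3\|_\infty$ satisfies $3\epsilon\le\eta D/2+\eta/T^2$. Since $\eta D\le80\eta S^2T\le4$, we also have $\epsilon\le1$. The residual of $f_{k-1}+e_1$ has root mean square at most $2$, and therefore
\[
    \hat L(f_k)\le\hat L(f_{k-1}+e_1)+2\epsilon+\epsilon^2/2\le\hat L(f_{k-1})+\eta/T^2 .
\]
In particular $\hat L(f_k)\le49/32+1/T\le2$, so $\|\rho_{k+1}\|_{\mathrm{TV}}\le(2\hat L(f_k))^{1/2}\le2$. This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Put $p=2(d-1)/(d+2)\in(0,2)$. We write $\E_n$ for the sample average and use three published results.
\begin{enumerate}
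\item \emph{Approximation of zonoids}~\cite{Siegel}. For every probability measure $\nu$ on the unit sphere of $\R^d$ and every $N\ge1$, there is a probability measure $\nu'$ with at most $N$ atoms such that
\[
    \sup_{\|x\|\le1}\Big|\int|\ip ux|\dd(\nu-\nu')(u)\Big|\le C_dN^{-1/p}.
\]
\item \emph{A maximal inequality}~\cite[Lemma 3.4.2]{VW}. Suppose that every $\varphi$ in a class satisfies $|\varphi|\le2$ and $\E\varphi^2\le r$. Let $J=\int_0^{\sqrt r}(1+\log N_{[\,]}(\epsilon))^{1/2}\dd\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number. Then
\[
    \E\sup_\varphi|(\E_n-\E)\varphi|\le\frac{CJ}{\sqrt n}\Big(1+\frac J{r\sqrt n}\Big).
\]
\item \emph{Localization}~\cite[Theorem 3.3]{BBM}. Suppose that every $\varphi$ in a class satisfies $|\varphi|\le2$ and $\E\varphi^2\le8\E\varphi$. Let $\chi$ be non-negative and non-decreasing, with $\chi(r)/\sqrt r$ non-increasing, and let $r_*>0$ be its fixed point. Suppose that for $r\ge r_*$, the Rademacher complexity of $\{\varphi:\E\varphi^2\le r\}$ is at most $\chi(r)/8$. Then, with probability at least $1-e^{-s}$, all $\varphi$ satisfy $\E\varphi\le2\E_n\varphi+C(r_*+s/n)$.
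\end{enumerate}

Fix an integer $1\le b\le n$ and let $0<\epsilon\le b$. Since $\sigma(z)=(z+|z|)/2$, we can apply the first result to the positive and negative parts of a representing measure. Every $f$ with $\|f\|_\B\le b$ is thus uniformly within $\epsilon$ of a linear function plus $C_d(b/\epsilon)^p$ multiples of functions $|\ip ux|$, with coefficients of total size $O(b)$. Discretizing the directions and coefficients shows that this ball has metric entropy at most $C_d(b/\epsilon)^p\log(2b/\epsilon)$ in the supremum norm.

Consider the class of functions $\varphi=\frac12(y-\bar f(x))^2-\frac12(y-f_*(x))^2$ with $\|f\|_\B\le b$. Almost surely, $|\varphi|\le2$ and $|\varphi|\le2|\bar f-f_*|$. Since $\E\varphi=\frac12\E(\bar f-f_*)^2$, we have $\E\varphi^2\le8\E\varphi$. This class obeys the same entropy bound up to constants, and a cover in the supremum norm provides brackets. Hence, for $r\ge1/n$,
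\[
    J\le C_d\,b^{p/2}r^{1/2-p/4}\sqrt{\log n}.
\]
Apply the second result to these functions multiplied by an independent random sign. It shows that the third result applies with
\[
    \chi(r)=C_d\,b^{p/2}r^{1/2-p/4}\sqrt{\frac{\log n}n},\qquad r_*=C_d\Big(\frac{b^p\log n}n\Big)^{\frac2{2+p}},
\]
because $J\le r\sqrt n$ for $r\ge r_*$ when the constant in $\chi$ is large enough. We have $2/(2+p)=(d+2)/(2d+1)$ and $2p/(2+p)<1$, so $r_*\le C_d\,b\,n^{-\frac{d+2}{2d+1}}\log n$.

Take $s=2\log n$ and a union bound over $b$. If the constant in $\lambda_n$ is large enough, then with probability at least $1-1/n$, every $f$ with $\|f\|_\B\le n$ satisfies
\[
    \Risk(\bar f)-\Risk(f_*)\le2\big[\hat L(f)-\hat L(f_*)+\lambda_n(1+\|f\|_\B)\big].
\]
For large $n$, we have $T\ge2\sqrt d$ and $\mathcal E$ has probability at least $1-1/n$. On $\mathcal E$, \eqref{eq:norm} gives $\|f_k\|_\B\le10ST\le n$. Since $\lambda_n=1/(15ST)$ and $T/2\le t_k\le T$, Theorem~\ref{thm:last} with $g=f_*$ yields
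\[
    \Risk(\bar f_k)-\Risk(f_*)\le2\lambda_n+\frac{36(1+K\|f_*\|_\B)}T .
\]
Finally, $K/T=15SK\lambda_n\le Cd\,\lambda_n\log^2n$, which gives the stated bound. \qed

\end{document}
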